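# Yield Uncertainty and Supply Chain Networks with Few or Many Retailers

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many suppliers stay in business when retailers are few? We study the game of Amelkin and Vohra (2019), in which suppliers with random yield post wholesale prices, and retailers then pay for links, split the output of the suppliers they share, and sell it in a common market. That paper describes the pure strategy equilibria when retailers are sufficiently numerous. We treat every number $n\ge2$ of retailers, assuming symmetric, possibly correlated, yields and more suppliers than the market can support. If $z$ is the break-even number of suppliers, then under their equilibrium selection every equilibrium has between $n(z-1)/(n+1)$ and $z$ active suppliers. For non-integer $z$ and cheap links, every integer in this range occurs. We characterize all equilibrium networks at zero wholesale prices. Contrary to the earlier existence theorem, there may be none, however many retailers there are. As the market grows with $n$ and the yield parameters fixed, the worst ratio of equilibrium to optimal welfare over all linking costs tends to $n^2/(n+1)^2$. Among equilibria in which all prices are zero, it tends to $n(2n+1)/(2(n+1)^2)$.

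*Key words:* supply chain network; network formation; yield uncertainty; price of anarchy

## 1. Introduction

In agriculture and electronics, many producers with unpredictable output often sell to a handful of large buyers. Each buyer maintains relationships with several producers, and handles enough of the total volume to move the consumer price.

Amelkin and Vohra (2019), henceforth AV, model how such relationships form. Suppliers post prices, retailers choose costly links, and each supplier's output is divided equally among its retailers. Their main theorem (AV, Theorem 6) states that, in a sufficiently large chain, wholesale prices are zero and, apart from a tie, $\lfloor z\rfloor$ suppliers are active. Here $z$ is the number of active suppliers at which an unshared link just covers its cost. The argument relies on there always being a retailer with no links, who activates any supplier worth activating.

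In this paper we remove the assumption that retailers are numerous. We keep a surplus of symmetric suppliers, and allow their yields to be correlated.

A retailer with many links faces two new trade-offs. Activating a supplier lowers the price of everything the retailer already sells. Dropping a supplier raises that price, but only if no rival is linked to the same supplier. Shared suppliers therefore make total supply hard to move in either direction.

We obtain three results for every $n\ge2$.

First, in every equilibrium of AV's two-stage game, more than $n(z-1)/(n+1)$ suppliers post price zero, and the number $K$ of active suppliers satisfies
$$\frac{n}{n+1}(z-1)\le K\le z .$$
For non-integer $z$ and cheap links, the whole range occurs. Consequently, for non-integer $z$, AV's count is valid at every linking cost exactly when $n(z-\lfloor z\rfloor)>\lfloor z\rfloor-1$ (Theorem 6).

Second, we give necessary and sufficient conditions for a network to be an equilibrium at zero prices (Theorems 1 and 2). They show that AV's existence theorem is incorrect, and they supply the exact existence condition when retailers are numerous (Theorem 3).

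Third, we determine the worst-case efficiency of equilibria in large markets (Theorem 7). With two retailers and fixed yield parameters it is $4/9$, or $5/9$ if all suppliers post price zero. An ordinary Cournot duopoly attains $8/9$.

Section 2 reviews related work and Section 3 fixes notation. Sections 4 and 5 analyze the two stages of the game, and Section 6 allows retailers to randomize.

## 2. Prior Work

Two lines of research bear on this paper. The first concerns *competition under supply risk*. Deo and Corbett (2009) study Cournot competition with random yield, and Babich et al. (2007) study price competition among suppliers that may default. Tang and Kouvelis (2011) compare sourcing patterns for two retailers and two suppliers with correlated yields and fixed wholesale prices. Bimpikis et al. (2019) analyze multi-tier chains with market-clearing prices.

The second concerns *network formation* between buyers and sellers, beginning with Kranton and Minehart (2001). The closest work is AV, whose arXiv version we follow. The model, the equilibrium selection, the expected payoff and welfare calculations, and the use of Bertrand undercutting are theirs. We extend their results on identical suppliers, but not those on one improved supplier. Amelkin and Vohra (2020) study a different game, in which prices clear the market after links are formed. We know of no earlier analysis of AV's game without the large-chain assumption.

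We also borrow from oligopoly theory. When no supplier is shared, our conditions include those of a Cournot equilibrium in integers, for which see Todd (2016). Duplicate links dissipate profit much as entry does in Mankiw and Whinston (1986). The benchmark welfare loss for symmetric linear Cournot competition is $1/(n+1)^2$; see Anderson and Renault (2003) and Corchón (2008). Extending welfare bounds to correlated equilibria by means of simple deviations follows the approach of Roughgarden (2015).

## 3. Preliminaries

There are $n\ge2$ retailers and $m$ suppliers. Supplier $j$ produces a bounded random quantity $S_j\ge0$ at no cost and charges $w_j$ per unit. The supplies have a common mean $\mu>0$, variance $\sigma^2$, and pairwise correlation $\rho$, with $\beta=\mu^2+\rho\sigma^2>0$. AV treat independent supplies, for which $\rho=0$.

Retailer $i$ links to a set $g_i$ of suppliers and pays $c>0$ per link. In the network $g=(g_1,\dots,g_n)$, supplier $j$ has degree $d(j)$, and there are $|g|$ links in total. A supplier is *vacant* if $d(j)=0$ and *active* otherwise. An active supplier is *exclusive* if $d(j)=1$ and *shared* otherwise.

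The consumer price is $\Delta-T$, where $T$ is the total output of the active suppliers. We treat $\Delta$ as a free parameter and use this linear formula for every realization. AV's choice of $\Delta$, the total capacity of all suppliers, is a special case.

Table 1 lists the normalized quantities used below. We write $\{a\}=a-\lfloor a\rfloor$ and $a^+=\max(a,0)$.

**Table 1.** Notation summary.

| Symbol | Meaning |
|---|---|
| $z=(\mu\Delta-(1-\rho)\sigma^2-c)/\beta$ | break-even number of suppliers |
| $\gamma=c/\beta$ | linking cost |
| $\tau=(1-\rho)\sigma^2/\beta$ | supplier-specific variance |
| $p_j=\mu w_j/\beta$ | price of supplier $j$ |
| $K=K(g)$ | number of active suppliers |
| $y=z-K$ | payoff of an exclusive link at price zero |
| $\nu=n/(n+1)$, $\ x=z/(n+1)$ | Cournot output ratio and Cournot margin |
| $K^*=\lfloor z\rfloor$, $\ \underline K=\lceil\nu(z-1)\rceil$ | bounds on $K$ |
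| $Q(y)=\max_{t\in\mathbb Z_+}t(y-t)$ | best payoff from newly activated suppliers |

For $\rho=0$, our $z$ is AV's. The parameters $z,\gamma,\tau$ can be varied independently through $\Delta,c,\sigma$. We have $Q(y)=0$ for $y\le1$, and taking $t$ nearest to $y/2$ gives
$$\tfrac14\big((y-1)^+\big)^2\le Q(y)\le\tfrac14y^2. \tag{1}$$

The following assumption is in force throughout.

**Assumption 1 (Surplus of Suppliers and Bounded Prices).** $1<z<m$, and $0\le p_j\le z-1$ for every $j$.

The price cap is that of AV's Assumption 1. The inequality $m>z$ makes explicit their requirement that suppliers be numerous.

## 4. Network Formation with Fixed Prices

### 4.1. Network Formation Game

**Definition 1 (Network Formation Game).** Given prices $w$, retailers choose their sets $g_i$ simultaneously, and retailer $i$ receives
$$u_i(g,w)=\sum_{j\in g_i}\Big((\Delta-T-w_j)\frac{S_j}{d(j)}-c\Big).$$
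A network is an *equilibrium network* if no retailer can increase its expected payoff by choosing another set of suppliers.

**Lemma 1 (Expected Payoff of a Retailer).** *The normalized payoff $U_i=\mathbb E[u_i]/\beta$ equals*
$$U_i=\sum_{j\in g_i}\Big(\frac{z-K+\gamma-p_j}{d(j)}-\gamma\Big). \tag{2}$$

*Proof of Lemma 1:* For active $j$, $\mathbb E[S_jT]=\mu^2+\sigma^2+(K-1)\beta=\beta(K+\tau)$. Also $\mu\Delta=\beta(z+\tau+\gamma)$. Substitute both into Definition 1. ∎

### 4.2. Nash Equilibrium Analysis

**Lemma 2 (Bounds on Active Suppliers).** *At any prices, an equilibrium network has $K\le K^*<m$. If supplier $j$ is vacant in it, then $K\ge\nu(z-1-p_j)$.*

*Proof of Lemma 2:* If $K>z$, every term of (2) is negative, and a retailer with links gains by dropping them all.

For the second claim, let $q_i=\sum_{k\in g_i}1/d(k)$. These numbers sum to $K$, so some $q_i\le K/n$. Adding a link to $j$ changes $U_i$ by $z-K-1-p_j-q_i$. Hence $z-1-p_j\le K+K/n$. ∎

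In the rest of this section, $w=0$. Lemma 2 then gives $1\le\underline K\le K\le K^*$.

**Lemma 3 (Best Responses).** *Let $e_i$ be the number of exclusive suppliers of retailer $i$, and let $d_{-i}(j)$ count the links to $j$ from other retailers. The best payoff available to $i$ is $\max_{t\in\mathbb Z_+}F_i(t)$, where*
$$F_i(t)=t(y+e_i-t)+\sum_{j:\,d_{-i}(j)\ge1}\Big(\frac{y+e_i-t+\gamma}{d_{-i}(j)+1}-\gamma\Big)^+ .$$

*Proof of Lemma 3:* If $i$ links to $t$ suppliers that no rival uses, then $K-e_i+t$ suppliers are active. Its other links do not affect this number, so it is optimal to form exactly those with a positive payoff. This yields $F_i(t)$. If $t$ exceeds the number of suppliers unused by rivals, then $K-e_i+t>m>z$ and $F_i(t)<0\le F_i(0)$. Such $t$ do not affect the maximum. ∎

**Theorem 1 (Equilibrium Network Characterization).** *Let $w=0$ and let $g$ be nonempty. Let $d$ be the least degree of an active supplier, and let $k_i$ count the suppliers of degree $d$ in $g_i$. Let $A_i$ and $B_i$ count the suppliers with $d_{-i}(j)=1$ and $d_{-i}(j)=2$, respectively. Then $g$ is an equilibrium network if and only if the following hold.*

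*(i) $(d-1)\gamma\le y$, and $y\le d\gamma$ unless $d=n$. All active suppliers have degree $d$, except that degree $d+1$ is also allowed when $y=d\gamma$.*

*(ii) $k_i\ge d(y-1)$ for every $i$.*

*(iii) If $d\ge2$, then $k_i\,(y-(d-1)\gamma)\ge d\,Q(y)$ for every $i$. If $d=1$, then for every $i$ and $s=1,\dots,k_i$,*
$$\tfrac12A_i\,(y+s-\gamma)^++\tfrac13B_i\,(y+s-2\gamma)^+\le s(s+y-k_i).$$

*Proof of Theorem 1:* In equilibrium, $y\ge0$ by Lemma 2. Dropping a link to a shared supplier, or adding a link to an active one, leaves $K$ unchanged. So every positive degree $\delta$ satisfies $(\delta-1)\gamma\le y$, and also $y\le\delta\gamma$ if $\delta<n$. A degree $\delta>d$ thus requires $(\delta-1)\gamma\le y\le d\gamma$, which forces $\delta=d+1$ and $y=d\gamma$. Hence (i) is necessary.

Now assume (i). Every existing link has a nonnegative payoff, and no additional link to an active supplier has a positive one. Thus $U_i=F_i(e_i)$, and it remains to decide when $t=e_i$ maximizes $F_i$.

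Let $d\ge2$. Then $e_i=0$, and only the $k_i$ suppliers of degree $d$ in $g_i$ can contribute to the sum in $F_i(t)$. Therefore
$$F_i(t)-F_i(0)=t(y-t)-\frac{k_i}{d}\min\big(t,\ y-(d-1)\gamma\big). \tag{3}$$
This is nonpositive for all $t\ge1$ exactly when, for all $t\ge1$, both $y-t\le k_i/d$ and $t(y-t)\le k_i(y-(d-1)\gamma)/d$. These are (ii) and (iii).

Let $d=1$. Then $e_i=k_i$ and $y\le\gamma$, so the sum in $F_i(t)$ vanishes for $t\ge k_i$. Hence $F_i(k_i+s)-F_i(k_i)=s(y-k_i-s)$, which is nonpositive for all $s\ge1$ exactly when (ii) holds.

Finally, for $1\le s\le k_i$, moving to $t=k_i-s$ lowers the first term of $F_i$ by $s(s+y-k_i)$. Since all degrees are at most 2, it raises the sum by the left side of the inequality in (iii). ∎

These conditions reduce to inequalities in the parameters alone.

**Definition 2 (Sustainable Pair).** For integers $1\le K\le K^*$ and $1\le d\le n$, put $y=z-K$, $k=\lfloor Kd/n\rfloor$ and $e=\lceil K/n\rceil$. The pair $(K,d)$ is *sustainable* if:

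- (A) $(d-1)\gamma\le y$, and $y\le d\gamma$ unless $d=n$;
- (B) $k\ge d(y-1)$;
- (C) when $d\ge2$, $\ k(y-(d-1)\gamma)\ge dQ(y)$; when $d=1$, $\ (K-e)(y+s-\gamma)^+\le2s(s+y-e)$ for $s=1,\dots,e$.

**Theorem 2 (Active Suppliers at Equilibrium).** *Let $w=0$. An equilibrium network with $K$ active suppliers, all of degree $d$, exists if and only if $(K,d)$ is sustainable. If $z>11$ or $z-K\ne\gamma$, an equilibrium network with $K$ active suppliers exists if and only if $(K,d)$ is sustainable for some $d$.*

*Proof of Theorem 2:* List $Kd$ links supplier by supplier, and deal them to the retailers in cyclic order. In this *balanced* network each of the $K$ suppliers has degree $d$, and each retailer has $\lfloor Kd/n\rfloor$ or $\lceil Kd/n\rceil$ links. In any network with least degree $d$, some retailer has $k_i\le k$.

For $d\ge2$, conditions (ii) and (iii) are lower bounds on $k_i$. So any equilibrium with least degree $d$ makes $(K,d)$ sustainable, and sustainability makes the balanced network an equilibrium.

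If all active suppliers are exclusive, the same reasoning applies to (ii). Condition (iii) becomes
$$2s(s+y-k_i)-(K-k_i)(y+s-\gamma)^+\ge0,\qquad s=1,\dots,k_i .$$
Since $y\le\gamma$, the left side decreases in $k_i$. Some retailer always has $k_i\ge e$, and in the balanced network all have $k_i\le e$. This proves the first claim.

It remains to consider equilibria with both exclusive and shared suppliers. By (i), these have $y=\gamma$. If $y\le1$, then $(K,2)$ is sustainable. We show that $y>1$ implies $z\le11$.

Let $E$ be the number of exclusive suppliers, so $0<E<K$. By (ii), $k_i\ge y-1>0$ for all $i$. Condition (iii) with $s=1$ then gives $A_i\le4$. Here $A_i$ counts the shared suppliers of $i$ together with the exclusive suppliers of its rivals. The rivals of a retailer with a shared supplier therefore hold at most three exclusive suppliers in total, so $n\le4$ and $y\le4$. Summing $A_i\le4$ over $i$ gives $(n-1)E+2(K-E)\le4n$. For each of $n=2,3,4$ this forces $K\le7$, and so $z=K+y\le11$. ∎

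By (1), a pair with $d\ge2$ that satisfies (A) is sustainable whenever
$$k\ge dy\qquad\text{and}\qquad(d-1)\gamma\le\tfrac34y. \tag{4}$$

We turn to existence. Rearranging $\nu(z-1)>K^*-1$ shows that
$$\underline K=K^*\iff n\{z\}>K^*-1. \tag{5}$$

**Theorem 3 (Existence with Many Retailers).** *Let $w=0$ and $n\{z\}>K^*-1$. An equilibrium network exists if and only if*
$$\gamma\le\{z\}\qquad\text{or}\qquad(K^*-1)\,(1+\{z\}-\gamma)\le2\{z\}. \tag{6}$$

*Proof of Theorem 3:* By Lemma 2 and (5), only $K=K^*$ is possible. Thus $y=\{z\}<1$, condition (B) is automatic, and $Q(y)=0$. If $\gamma\le y$, then $d=\min(n,\lfloor1+y/\gamma\rfloor)\ge2$ gives a sustainable pair. If $\gamma>y$, condition (A) holds only for $d=1$. Since $n\ge K^*$, we have $e=1$, and (C) is the second inequality in (6). Apply Theorem 2. ∎

For every non-integer $z>3$, condition (6) fails on a nonempty interval of linking costs. This contradicts AV's Theorem 1, which asserts existence for all sufficiently large $n$. The proof of their Lemma 2 overlooks the fact that dropping an exclusive supplier makes links to all the other suppliers more valuable.

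**Example 1.** Let supplies be independent, equal to 9 with probability $8/9$ and to 0 otherwise. Take $m=5$, $\Delta=45$ and $c=64$. Then $\mu=\sigma^2=8$, $z=4.5$ and $\gamma=1$, so no equilibrium network exists for any $n\ge7$.

AV's construction gives four retailers one exclusive supplier each, and each earns $U_i=1/2$. A retailer that drops its supplier and links to the other three earns $3(2.5/2-1)=3/4$. The same payoffs arise for any $m\ge5$ with AV's choice $\Delta=9m$ and the common price $w_j=9m-45$.

Existence also fails with few retailers, and we can locate the gap up to additive constants. Put $\theta_n=(n+7)/8$ for $n\le5$ and $\theta_n=2(n-2)/(n-1)$ for $n\ge5$.

**Theorem 4 (Existence with Few Retailers).** *Let $w=0$ and $x=z/(n+1)\ge2n$. An equilibrium network exists if $\gamma\le\frac34x-2$ or $\gamma\ge\theta_nx+23$. None exists if $\frac34x+1<\gamma<\theta_nx-23$.*

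The proof is in the Appendix.

## 5. Price and Network Formation with Strategic Suppliers

### 5.1. Price and Network Formation Game

**Definition 3 (Equilibrium Selection).** Let $\xi(w)$ be the set of equilibrium networks at prices $w$ in which no vacant supplier is strictly cheaper than an active one. A *selection rule* assigns a probability distribution on $\xi(w)$ to each $w$ with $\xi(w)\neq\varnothing$.

The *payment* in a network is the sum of $p_j$ over its active suppliers. A rule is *admissible* if it always gives positive probability to some network of least payment in $\xi(w)$. It is *frugal* if it selects only such networks.

AV use the uniform distribution on $\xi(w)$, which is admissible.

**Definition 4 (Two-Stage Game).** Supplier $j$ has normalized expected payoff $a_j(w)p_j$, where $a_j(w)$ is its probability of being active under the selection rule. A pair $(w^*,g^*)$ is an *equilibrium* if $g^*\in\xi(w^*)$, the set $\xi(w')$ is nonempty for every unilateral price deviation $w'$, and no such deviation is profitable.

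This is AV's definition, except that we state the nonemptiness requirement explicitly. Without it, the payoff from a deviation would be undefined.

### 5.2. Central Planner

Let $W$ be the expected sum of all profits and consumer surplus, divided by $\beta$. Let $W^{opt}$ be its maximum over all networks.

**Lemma 4 (Expected Welfare and Its Optimum).**
$$W=\sum_iU_i+\sum_{j\text{ active}}p_j+\tfrac12K(K+\tau)=K\big(z+\tfrac\tau2\big)-\tfrac12K^2-\gamma(|g|-K). \tag{7}$$
*The planner activates at least $K^*$ suppliers, and $W^{opt}\le\frac12(z+\tau/2)^2$. If $m\ge z+\tau/2$, this bound is attained to within $1/8$.*

*Proof of Lemma 4:* Expected consumer surplus is $\mathbb E[T^2]/2=\beta K(K+\tau)/2$. Summing (2) over retailers gives (7). The planner therefore uses one link per active supplier, and chooses an integer $K\le m$ nearest to $z+\tau/2$. ∎

### 5.3. Nash Equilibrium Analysis

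**Theorem 5 (Equilibrium Prices).** *Under an admissible rule, at least $\underline K+1$ suppliers post price zero in every equilibrium. Under a frugal rule, every supplier earns zero.*

*Proof of Theorem 5:* Let $w$ be the equilibrium prices. For each of the finitely many networks $g$, the set of prices at which $g\in\xi(\cdot)$ is closed. Hence
$$\xi(w')\subseteq\xi(w)\quad\text{for all $w'$ sufficiently close to $w$.} \tag{8}$$

First, the empty network is not in $\xi(w)$. If it were, all prices would equal $z-1$ by Lemma 2. Since $K<m$ throughout $\xi(w)$, some supplier has $a_j(w)<1$. After a small price cut, it is the unique cheapest supplier and the empty network is no longer an equilibrium. It is then active with probability one, so the cut is profitable.

Second, the least payment in $\xi(w)$ is zero. Let $g$ be a network of least payment that is selected with positive probability, and let $K=K(g)$. Sort the prices as $p_{(1)}\le\dots\le p_{(m)}$, and suppose that $\pi=p_{(K)}>0$. A network in $\xi(w)$ with $K'$ active suppliers has payment $p_{(1)}+\dots+p_{(K')}$. So every such network has $K'\ge K$, and has an active supplier whose price is at least $\pi$. There are two cases.

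- If $p_{(K+1)}>\pi$, the $K$ cheapest suppliers are active throughout $\xi(w)$. By (8), any of them can raise its price slightly and remain active with probability one.
- If $p_{(K+1)}=\pi$, some supplier $j$ with price $\pi$ is vacant in $g$, so $a_j(w)<1$. Let it cut its price slightly, giving $w'$. By (8), a network in $\xi(w')$ that left $j$ vacant would have an active supplier more expensive than $j$. Definition 3 forbids this, so $a_j(w')=1$.

Both cases give a profitable deviation. Thus $\pi=0$, which also proves the claim about frugal rules.

Finally, since $g$ is nonempty, some supplier $j$ posts price zero. A small increase in its price cannot be profitable, so $j$ is vacant in some $g'\in\xi(w')\subseteq\xi(w)$. Consider $g'$ at the original prices $w$. All its active suppliers post zero by Definition 3, and there are at least $\underline K$ of them by Lemma 2. Counting $j$ gives $\underline K+1$. ∎

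We can now state the main result.

**Theorem 6 (Equilibria of the Two-Stage Game).** *Let $n\ge2$, let Assumption 1 hold, and let the selection rule be admissible.*

*(a) Every equilibrium has $\underline K\le K\le K^*$ active suppliers.*

*(b) The pair $(0,g)$ is an equilibrium if and only if $g$ is nonempty and satisfies conditions (i)–(iii) of Theorem 1.*

*(c) If $(n-1)\gamma\le\{z\}$, every integer $K\in[\underline K,K^*]$ occurs in an equilibrium with $w^*=0$. Hence, for non-integer $z$, all equilibria have $K=K^*$ for all $\gamma>0$ if and only if $n\{z\}>K^*-1$.*

*(d) If $n\ge K^*-1$, all active suppliers post price zero in every equilibrium, and the networks that occur in equilibrium are exactly those in (b).*

*(e) If $n\{z\}>K^*-1$, an equilibrium exists if and only if (6) holds.*

*Proof of Theorem 6:* (a) The upper bound is Lemma 2. If $K<\underline K$, then by Theorem 5 a supplier with price zero is vacant, contradicting Lemma 2.

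(b) Necessity is Theorem 1. Conversely, let $g\in\xi(0)$, and let supplier $j$ deviate to a positive price, giving $w'$. Since $K<m$, we can relabel the suppliers in $g$ so that $j$ is vacant. Raising the price of a vacant supplier preserves equilibrium, so $\xi(w')\ne\varnothing$. Every network in $\xi(w')$ has a vacant supplier, and $j$ is the unique most expensive one. Hence $j$ is vacant and gains nothing.

(c) We check that $(K,n)$ is sustainable, noting that $k=K$. Condition (A) holds because $y\ge\{z\}$. Condition (B) is equivalent to $K\ge\nu(z-1)$. Condition (C) is immediate if $y\le1$. Otherwise $Q(y)=t(y-t)$ for some $1\le t\le\lfloor y\rfloor$, and
$$Q(y)\le\lfloor y\rfloor(y-1)\le\big(y-(n-1)\gamma\big)\frac Kn .$$
The last sentence of (c) now follows from (a) and (5).

(d) Here $\nu(z-1)\ge K^*-1-\frac{K^*-1}{n+1}>K^*-2$. By Theorem 5, at least $K^*$ suppliers post zero. If an active supplier had a positive price, all of these would be active too, giving $K>K^*$. So all active suppliers post zero.

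Suppose a retailer had a profitable deviation from $g^*$ at prices $0$. That deviation has a positive payoff, so it leaves at most $K^*$ suppliers active. The deviator can therefore choose its exclusive suppliers among those that post zero in $w^*$, and earn the same payoff at $w^*$. This is impossible, so $g^*\in\xi(0)$. The converse is (b).

(e) Combine (d) with Theorem 3. ∎

In the networks of (b), all active suppliers have degree $\min(n,\lfloor1+y/\gamma\rfloor)$ unless $y/\gamma$ is an integer. For $\rho=0$ and large $n$, this recovers AV's degree formula. Part (d) concerns only active suppliers because, once $K^*+1$ suppliers post zero, the remaining prices do not affect who trades.

AV compute welfare when $K=K^*$. We bound it over all equilibria. Put
$$\eta=\nu^2+\frac{n}{2(n+1)^2}=\frac{n(2n+1)}{2(n+1)^2}.$$

**Theorem 7 (Equilibrium Welfare).** *Under the conditions of Theorem 6:*

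*(a) Every equilibrium has $2W\ge\nu^2(z-1)^2+\nu\tau(z-1)$.*

*(b) Every equilibrium with $w^*=0$ has $2W\ge\eta(z-1)^2+\nu\tau(z-1)$.*

*(c) Fix $n$, and let $z\to\infty$ with $\tau/z\to\lambda\in[0,\infty)$ and $m\ge z+\tau/2$. Consider the infimum of $W/W^{opt}$ over all $\gamma>0$ and all equilibria, and the same infimum restricted to $w^*=0$. They converge, respectively, to*
$$\frac{\nu^2+\nu\lambda}{(1+\lambda/2)^2}\qquad\text{and}\qquad\frac{\eta+\nu\lambda}{(1+\lambda/2)^2}.$$

*Proof of Theorem 7:* (a) All profits are nonnegative, so $2W\ge K(K+\tau)$ by (7). Apply Theorem 6(a).

(b) Lemma 3 gives $U_i\ge Q(y)$. By (1) and (7),
$$2W\ge K^2+\tau K+\tfrac n2\big((z-1-K)^+\big)^2. \tag{9}$$
For real $K\ge\nu(z-1)$ we have $n(z-1-K)\le K$, so the right side increases in $K$. Its value at $K=\nu(z-1)$ is the stated bound.

(c) The lower bounds follow from (a), (b) and Lemma 4. We construct equilibria that match them.

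*Zero prices.* Take $K=\lceil nx\rceil$, so that $x-1<y\le x$, and set $\gamma=3y/(4(n-1))$. By (4), the pair $(K,n)$ is sustainable. The retailers earn $Ky/4$ in total. Thus
$$2W=K^2+\tau K+\tfrac12Ky=(\eta+\nu\lambda+o(1))z^2 .$$

*General prices.* Put
$$h=\lfloor\sqrt x\rfloor,\qquad \ell=\lceil(1+2/h)x\rceil,\qquad K=n\ell,\qquad y=z-K,\qquad\gamma=y-h .$$
Then $x-O(\sqrt x)\le y\le x$. For large $z$ we have $0<\gamma\le y\le2\gamma$ and $K+h+1\le z<m$. Let $K+h+1$ suppliers post zero and let the rest post the cap $z-1$. Let $g$ be a balanced network of degree 2 on $K$ suppliers with price zero, so each retailer has $2\ell$ links.

We first show that such a network belongs to $\xi$ at these prices and after any unilateral price deviation. In either case at least $K$ suppliers post zero, and at most $K+h+2$ post less than the cap. A link to a supplier at the cap has a nonpositive payoff, and activating that supplier lowers the payoff of the other links. So we need only consider a retailer that activates $t\le h+2$ suppliers. Its gain is at most what it would be at zero prices, which by (3) is at most $t(y-t)-\ell\min(t,h)$. This is nonpositive, because
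$$\ell\min(t,h)\ge\frac{\ell h}{h+2}\,t\ge xt\ge yt .$$

Next, suppose that a supplier deviates to a positive price and is active in some $g'\in\xi(w')$. Then all suppliers with price zero are active as well. So $K(g')\ge K+h+1$ and $y'=z-K(g')\le\gamma-1$. A link to a shared supplier would have a negative payoff, so all active suppliers are exclusive. Some retailer holds more than $\ell$ of them. Dropping one loses at most $y'$ and gains 1 on each remaining link, for a net gain of at least $\ell-y'>0$. This is a contradiction.

No price deviation is therefore profitable, and we have an equilibrium. The retailers earn $Kh=O(z^{3/2})$ in total, so $2W=(\nu^2+\nu\lambda+o(1))z^2$. ∎

With fixed yield parameters, $\lambda=0$. The worst-case welfare loss is then of order $1/n$ in both cases, whereas it is of order $1/n^2$ in ordinary Cournot competition. Output in these worst cases is asymptotically at the Cournot level, and the additional loss is profit spent on duplicate links.

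## 6. Network Formation Under Randomized Linking

When no pure equilibrium network exists, the retailers' game still has mixed equilibria, since it is finite. Our bounds at zero prices extend to them when suppliers are plentiful.

**Theorem 8 (Mixed and Correlated Equilibria).** *Let $w=0$ and suppose that $z'=z-z(z+\gamma)/m\ge1$. Every correlated equilibrium of the network formation game, and hence every mixed Nash equilibrium, satisfies*
$$\nu(z'-1)\le\mathbb E[K]\le z,\qquad 2\,\mathbb E[W]\ge\eta(z'-1)^2+\nu\tau(z'-1).$$

*Proof of Theorem 8:* Write $\bar K=\mathbb E[K]$. Each retailer can secure zero, so
$$0\le\sum_i\mathbb E[U_i]\le\mathbb E[K(z-K)]\le\bar K(z-\bar K).$$
Hence $\bar K\le z$. An independent, uniformly random supplier is therefore active with probability at most $z/m$.

Let retailer $i$ add such a supplier to its recommended set. If the supplier is vacant, the gain is $z-K-1-q_i$, with $q_i$ as in the proof of Lemma 2. Otherwise the gain is at least $-K-\gamma$, which falls short of that expression by at most $z+\gamma$. The expected gain is thus at least $z'-\bar K-1-\mathbb E[q_i]$. Some retailer has $\mathbb E[q_i]\le\bar K/n$, so $\bar K\ge\nu(z'-1)$.

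Now let $i$ replace its recommended set by a uniformly random set of $t\le z'$ suppliers. Each link pays at least $z-K-t$ if its supplier was vacant, and at least $-K-t-\gamma$ otherwise. So $\mathbb E[U_i]\ge t(z'-\bar K-t)$, and hence $\mathbb E[U_i]\ge Q(z'-\bar K)$.

By (1), (7) and Jensen's inequality, (9) holds with $\mathbb E[W],\bar K,z'$ in place of $W,K,z$. The argument for Theorem 7(b) completes the proof. ∎

## 7. Conclusion

We have analyzed AV's game with a surplus of symmetric suppliers and any number $n\ge2$ of retailers. Their single equilibrium size becomes a sharp range between the Cournot and break-even levels. Pure equilibria need not exist, and the worst-case welfare ratio has an explicit limit in large markets.

Our description of the equilibrium networks is complete at zero prices for every $n\ge2$, and at all equilibrium prices when $n\ge K^*-1$. For smaller $n$ we have not classified the equilibria with unequal prices. In particular, we leave open whether the uniform selection rule permits some trade at a positive price. Theorems 5, 6(a) and 7(a) apply to any such equilibrium.

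## References

Amelkin V, Vohra R (2019) Yield uncertainty and strategic formation of supply chain networks. arXiv:1907.09943.

Amelkin V, Vohra R (2020) Strategic formation and reliability of supply chain networks. arXiv:1909.08021.

Anderson SP, Renault R (2003) Efficiency and surplus bounds in Cournot competition. *Journal of Economic Theory* 113(2):253–264.

Babich V, Burnetas AN, Ritchken PH (2007) Competition and diversification effects in supply chains with supplier default risk. *Manufacturing & Service Operations Management* 9(2):123–146.

Bimpikis K, Candogan O, Ehsani S (2019) Supply disruptions and optimal network structures. *Management Science* 65(12):5504–5517.

Corchón LC (2008) Welfare losses under Cournot competition. *International Journal of Industrial Organization* 26(5):1120–1131.

Deo S, Corbett CJ (2009) Cournot competition under yield uncertainty: The case of the U.S. influenza vaccine market. *Manufacturing & Service Operations Management* 11(4):563–576.

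Kranton RE, Minehart DF (2001) A theory of buyer-seller networks. *American Economic Review* 91(3):485–508.

Mankiw NG, Whinston MD (1986) Free entry and social inefficiency. *RAND Journal of Economics* 17(1):48–58.

Roughgarden T (2015) Intrinsic robustness of the price of anarchy. *Journal of the ACM* 62(5), Article 32.

Tang SY, Kouvelis P (2011) Supplier diversification strategies in the presence of yield uncertainty and buyer competition. *Manufacturing & Service Operations Management* 13(4):439–451.

Todd MJ (2016) Computation, multiplicity, and comparative statics of Cournot equilibria in integers. *Mathematics of Operations Research* 41(3):1125–1134.

## Appendix. Proofs

*Proof of Theorem 4:* We have $x\ge4$ and $z\ge12$. By Theorem 2, it suffices to decide whether a sustainable pair exists.

*Step 1. If $\gamma\le\frac34x-2$, some pair with $d\ge2$ is sustainable.*

If $\gamma\le3/2$, take $K=\lceil nx\rceil$ and $d=n$. Then $k=K\ge ny$ and $(n-1)\gamma\le\frac34(x-1)\le\frac34y$, so (A) and (4) hold.

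If $\gamma>3/2$, take $d=2$ and choose $K$ so that $\frac43\gamma\le y<\frac43\gamma+1$. Then $\gamma\le y\le2\gamma$ and $y<x-1$. Hence $K>nx$ and $k>2x-1>2y$, so (A) and (4) hold again.

*Step 2. If a pair with $d\ge2$ is sustainable, then $\gamma\le\frac34x+1$.*

By (A), $\gamma\le y$, so we may assume that $u=y-1>0$. Put $q=K/n\ge k/d$. Condition (B) gives $u\le q$. Condition (C), the bound (1), and $(u-q)^2\ge0$ give
$$\gamma\le y-\frac{Q(y)}q\le1+u-\frac{u^2}{4q}\le1+\frac u2+\frac q4=1+\frac34\cdot\frac{2u+q}{3}.$$
Since $u\le q$ and $u+nq=z-1$, we have $(2u+q)/3\le(u+nq)/(n+1)\le x$.

*Step 3. A pair with $d=1$ is sustainable if $\gamma\ge\theta_nx+23$, and none is if $\gamma<\theta_nx-23$.*

Call $K$ a *candidate* if $\lfloor K/n\rfloor\ge y-1$ and $e=\lceil K/n\rceil\le y+1$. By (B), and by (C) with $s=1$, only candidates can give sustainable pairs $(K,1)$.

A candidate exists. Take the largest integer $K$ with $K+\lceil K/n\rceil\le z+1$. Then $1\le K\le z$ and $e\le y+1$. Maximality and the identity $\lceil(K+1)/n\rceil=\lfloor K/n\rfloor+1$ give $\lfloor K/n\rfloor>y-1$.

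Any candidate has $|K/n-y|\le1$. Since $K+y=(n+1)x$, this implies $|y-x|\le n/(n+1)$ and $|K/n-x|\le1/(n+1)$. Also $0\le e-K/n\le(n-1)/n$. Writing $R=K-e=z-y-e$, we obtain
$$|y-x|<1,\qquad|e-x|<1,\qquad|y-e|\le1,\qquad|R-(n-1)x|<2 .$$
In particular, $R\ge x/2>0$.

The right sides of the inequalities in (C) are nonnegative for a candidate. So $(K,1)$ is sustainable exactly when $\gamma\ge\Gamma$, where
$$\Gamma=\max_{s=0,\dots,e}G(s),\qquad G(s)=y+s-\frac{2s(s+y-e)}{R}.$$
The term $s=0$ expresses (A).

Compare $G$ with $G_0(s)=x+s-2s^2/((n-1)x)$. On $[0,x]$, the function $G_0$ is maximized at $s=\min(x,(n-1)x/4)$, with value $\theta_nx$. For $0\le s\le x+1\le\frac54x$, we have $|G_0'(s)|\le4$ and
$$|G(s)-G_0(s)|\le1+\frac{2s}{R}+\frac{4s^2}{R(n-1)x}\le1+5+12.5 .$$
Every point of $[0,x]$ is within 1 of a point of $\{0,\dots,e\}$, and conversely. Therefore $|\Gamma-\theta_nx|\le18.5+4<23$ for every candidate, which proves Step 3.

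Steps 1 and 3 give the existence claims, and Steps 2 and 3 give the nonexistence claim. ∎
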